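# The Limits of Clique Weighted Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a system with pairwise conflicts can be drained by a scheduler that sees only the total backlog of each maximal clique and which queues are non-empty. In a crossbar switch the maximal cliques are the ports, and this information is known to suffice for minimum clearance time. Over conflict graphs with imperfection ratio at most $\rho$, we show that the best guarantee, for a fixed graph and growing backlog, is exactly $1+\ln\rho$ times the optimum. The lower bound holds for randomized policies with unlimited memory and computation. It is attained by a single memoryless policy, which on switches is Maximum Vertex-weighted Matching.

The throughput of this policy degrades much faster. With bounded arrivals that are i.i.d. across slots but possibly correlated across queues, it is stable at every load below $1/\rho$. For $\rho>2$ it can be unstable at loads arbitrarily close to $1/(\rho-1)$.

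## 1. Introduction

A standard model of interference in switches and wireless networks is the conflict graph. Its vertices are queues, and two adjacent queues cannot be served in the same time slot. The scheduling problem is to choose an independent set of queues in every slot.

Gupta, Sanghavi and Shroff [4] showed that a crossbar can be scheduled without knowing the individual queue lengths. Their policies use only the total queue at each port and the set of non-empty queues. They are throughput optimal, and they clear any initial loading in minimum time. That paper closes by asking whether the approach extends to other interference models, with the most congested cliques in the role of the ports.

We find the exact price of this extension for clearance time under large backlogs. The main step is a family of conflict graphs on which no policy can do well from clique weights, however it uses them.

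### 1.1 Main Results

The *weight* of a clique is the total number of packets in its queues. For a loading $q$, let $\omega(q)$ be the largest clique weight, $\tau(q)$ the minimum clearance time, and $\chi(q)$ its fractional relaxation. Our results involve three notions.

**Imperfection ratio:** The imperfection ratio [3] of a graph $G$ is
$$\mathrm{imp}(G)=\sup_{q\ne0}\chi(q)/\omega(q).$$
It equals 1 exactly for perfect graphs, which include the conflict graphs of switches. For example, put $m$ packets at each vertex of a 5-cycle. Every maximal clique has weight $2m$, but a slot serves at most two packets, so the imperfection ratio is at least $5/4$.

**Clique based policy:** Such a policy knows $G$. Before each slot it is told the weight of every maximal clique and the set of non-empty queues. It may use the whole history and random bits. Its *clearance ratio* on $G$ is the limit superior, as $\tau(q)\to\infty$, of its expected clearance time divided by $\tau(q)$.

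**Maximum Clique Weight (MCW):** Put $f(x)=e^{2\sqrt x}$, and $u(x)=f(x)-f(x-1)$ for $x\geq 1$. The *score* of a schedule is the sum of $u(\text{weight of }K)$ over the maximal cliques $K$ that it meets. MCW picks a schedule of maximum score in every slot, breaking ties arbitrarily.

Our main result (Thm. 2) is that for every $\rho\ge1$ and $\epsilon>0$ there is a graph with imperfection ratio at most $\rho$ on which no clique based policy has clearance ratio below $1+\ln\rho-\epsilon$. This holds even on loadings with $\tau(q)=\omega(q)$, where the heaviest clique predicts the optimum exactly. In the other direction, MCW has clearance ratio at most $1+\ln\mathrm{imp}(G)$ on every graph (Thm. 1). Hence
$$\sup_{G:\ \mathrm{imp}(G)\le\rho}\ \ \inf_{\text{clique based policies}}\ (\text{clearance ratio on }G)\ =\ 1+\ln\rho .$$
For deterministic policies on graphs with $n$ queues, the corresponding quantity is $\Theta(\log n)$ (Cor. 1).

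The upper bound is small for common interference models. Line graphs have imperfection ratio at most $5/4$, and unit disk graphs at most $1+2/\sqrt3$ [3]. The clearance ratios of MCW on these classes are therefore below $1.224$ and $1.77$, respectively.

Finally, Theorem 3 shows that the logarithm does not carry over to the throughput of MCW. The two guarantees, both optimal on switches, separate exponentially as $\rho$ grows.

### 1.2 Related Work

**Node based scheduling.** Maximum Vertex-weighted Matching (MVM) is clearance-time optimal on switches [4]. For matchings in general graphs, Ji and Wu [7] proved a clearance ratio of at most $3/2$ for MVM. Sang, Gupta and Ji [9] obtained the same ratio, together with $2/3$ of the optimal throughput, for a service-balanced variant. The factor $3/2$ is the full gap between the heaviest node and the optimum. The analogous factor for cliques would be $\rho$.

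**Clique constraints.** Gerke and McDiarmid [3] introduced the imperfection ratio. Gupta, Musacchio and Walrand [5] used it to turn clique constraints into sufficient conditions for feasibility of rates. These works concern the existence of schedules, rather than what can be done with partial information.

**Non-clairvoyant scheduling.** Scheduling with no knowledge of job sizes has been studied on parallel machines, where Shmoys, Wein and Williamson [10] proved logarithmic makespan lower bounds for machines of different speeds. It has also been studied under general packing constraints [6]. Our lower bound must additionally hide the loading from all maximal cliques while controlling the imperfection ratio. Repeating an instance to defeat randomization is a known device; see, e.g., [1].

**Techniques for the upper bound.** Exponential potentials are standard in packing and covering [8]. An accounting in two phases that turns a factor $\rho$ into $1+\ln\rho$ appears in relative greedy algorithms [12] and in the Round and Approx method [2].

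## 2. Preliminaries

**Conflict graphs:** The graph $G$ has $n$ queues and $M$ maximal cliques. A *loading* $q$ gives each queue a non-negative integer number of packets. A *schedule* is an independent set of non-empty queues, and it removes one packet from each of them.

**Notation:** We write $q(K)$ for the weight of $K$. The number $\chi(q)$ is the minimum of $\sum_S z_S$ over all ways of writing $q=\sum_S z_S\mathbf 1_S$ with independent sets $S$ and reals $z_S\ge0$. Restricting to integers gives $\tau(q)$. The function $\chi$ is monotone, homogeneous and subadditive, and
$$\omega(q)\le\chi(q)\le\tau(q)\le n\,\omega(q).$$
We also use König's theorem: a bipartite multigraph of maximum degree $d$ is a union of $d$ matchings.

**Graph-theoretic preliminaries:** A loading is *$w$-balanced* if every maximal clique has weight $w$ and the loading can be cleared in $w$ slots. A graph is *CIS* if every maximal independent set meets every maximal clique. In a CIS graph, any sum of $w$ indicator vectors of maximal independent sets is $w$-balanced.

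The *lexicographic product* $G[H]$ replaces each vertex $v$ of $G$ by a copy of $H$, and completely joins two copies when their vertices are adjacent in $G$. We write $q^v$ for the part of a loading in copy $v$. The following facts are standard.

**Lemma 1.**

*(a) If $G$ and $H$ are CIS, so is $G[H]$.*

*(b) If each $q^v$ is $w_v$-balanced on $H$, and $(w_v)$ is $W$-balanced on $G$, then $q$ is $W$-balanced on $G[H]$.*

*(c) $\mathrm{imp}(G[H])\le\mathrm{imp}(G)\,\mathrm{imp}(H)$.*

*Proof:* A maximal clique of $G[H]$ is obtained by choosing a maximal clique of $G$, and then a maximal clique in each corresponding copy. Maximal independent sets have the same form. This gives (a), and the clique weights in (b).

To clear the loading in (b), follow a $W$-slot schedule for $(w_v)$. Whenever $v$ is served, run the next slot of the schedule for $q^v$.

Let $y_v=\omega(q^v)$, so that $\omega(y)=\omega(q)$. The same composition with fractional schedules gives $\chi(q)\le\mathrm{imp}(H)\,\chi(y)$, which proves (c). ∎

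## 3. Clearance Time of the MCW Policy

The function $u$ is positive and strictly increasing on the positive integers, since $u(1)<u(2)$ and $f$ is strictly convex on $[1,\infty)$. Whether a matching is an MVM depends only on the order of the positive port weights, by the augmenting and absorbing path characterization in [4]. So on a switch with at least two inputs and two outputs, MCW is exactly MVM.

For a general graph, define
$$\ell=1+\ln M,\qquad \Phi=\sum_K f(q(K)),\qquad Y=\tfrac12\ln\Phi-\tfrac{\ell}{2},$$
where $K$ ranges over the maximal cliques. The score of a schedule is the amount by which it lowers $\Phi$. Since $f(\omega)\le\Phi\le Mf(\omega)$,
$$\sqrt{\omega(q)}-\ell/2\ \le\ Y\ \le\ \sqrt{\omega(q)}. \tag{1}$$

**Lemma 2.** *From a loading $q\neq0$, one slot of MCW lowers $\Phi$ by at least $\Phi Y/\chi(q)$. Hence it lowers $Y$ by at least $Y/(2\chi(q))$.*

*Proof:* Take an optimal representation $q=\sum z_S\mathbf 1_S$, and choose $S$ with probability $z_S/\chi(q)$. This is a schedule. It contains at most one queue of any clique $K$, so it meets $K$ with probability $q(K)/\chi(q)$.

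For $x\ge1$ we have $2\sqrt x-2\sqrt{x-1}\ge1/\sqrt x$, and so
$$x\,u(x)\ \ge\ xf(x)\big(1-e^{-1/\sqrt x}\big)\ \ge\ f(x)\big(\sqrt x-\tfrac12\big).$$
At $x=0$ the last expression is negative, while an empty clique contributes zero to the score. With $p_K=f(q(K))/\Phi$, the expected score is therefore at least
$$\frac{\Phi}{\chi(q)}\sum_K p_K\Big(\sqrt{q(K)}-\tfrac12\Big)=\frac{\Phi}{2\chi(q)}\Big(\ln\Phi+\sum_K p_K\ln p_K-1\Big)\ \ge\ \frac{\Phi Y}{\chi(q)}.$$
The last step uses that the entropy of $(p_K)$ is at most $\ln M$. MCW scores at least this expectation. The claim about $Y$ follows from $\ln(1-x)\le-x$. ∎

**Theorem 1.** *Let $\rho=\mathrm{imp}(G)$, and let $q$ be an initial loading with $\chi_0=\chi(q)$. With no arrivals, MCW clears $q$ in at most*
$$(1+\ln\rho)\,\chi_0+4\ell\sqrt{\rho\chi_0}+6n\ell^2$$
*slots. In particular, its clearance ratio is at most $1+\ln\rho$.*

*Proof:* Let $y=\sqrt{\chi_0/\rho}$. Since $Y$ never increases, we can count slots according to the value of $Y$ at their start.

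*Slots with $Y>y$.* The remaining loading has $\chi\le\chi_0$, so by Lemma 2 each such slot multiplies $Y$ by at most $e^{-1/(2\chi_0)}$. Initially $Y\le\sqrt{\chi_0}$. There are thus at most $\chi_0\ln\rho+1$ such slots.

*Slots with $\ell/2\le Y\le y$.* Put $U=Y+3\ell/2$, which is always positive by (1). In these slots the remaining loading satisfies
$$\chi\le\rho\,\omega\le\rho\,(Y+\ell/2)^2\le\rho\,YU.$$
By Lemma 2, $U$ falls by at least $d=1/(2\rho U)\le1$. Hence $U^2+U$ falls by at least $2Ud-d^2+d\ge1/\rho$. At the first such slot, $U^2+U\le(y+2\ell)^2$. The number of these slots is therefore at most
$$\rho(y+2\ell)^2=\chi_0+4\ell\sqrt{\rho\chi_0}+4\rho\ell^2.$$

*Slots with $Y<\ell/2$.* By (1), $\omega<\ell^2$, so fewer than $n\ell^2$ packets remain. Each slot serves at least one of them.

Adding the three counts and using $1\le\rho\le n$ completes the proof. ∎

## 4. Lower Bound for Clique Based Policies

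We now show that no clique based policy improves the constant in Theorem 1.

**The graphs:** Fix an odd integer $g=2k+1\ge5$, and let $b=2g$. Build a network $\Gamma$ from $g$ cyclically indexed classes $V_0,\dots,V_{g-1}$, each with $b$ nodes. Join every node of $V_i$ to every node of $V_{i+1}$ by an *inner link*. Give each class node a *pendant link* to a leaf of its own.

Let $L$ be the line graph of $\Gamma$: its queues are the links, and two links conflict when they share a node. Define
$$H_0=\text{a single queue},\qquad H_j=L[H_{j-1}].$$

**Lemma 3.** *Each $H_j$ is CIS, and $\mathrm{imp}(H_j)\le\big(g/(g-1)\big)^j$.*

*Proof:* Since $\Gamma$ has no triangles, the maximal cliques of $L$ are the sets of links at the class nodes. A maximal matching covers every class node, because otherwise a pendant link could be added. So $L$ is CIS.

Given a loading $q$ of $L$, let $q^{(i)}$ be $q$ with the links between $V_i$ and $V_{i+1}$ emptied. The remaining links form a bipartite graph, so $\chi(q^{(i)})\le\omega(q)$ by König's theorem. As $\sum_i q^{(i)}\ge(g-1)q$, we get $(g-1)\chi(q)\le g\,\omega(q)$. Now apply Lemma 1. ∎

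**Proof Intuition**

If all maximal cliques start with the same weight, their weights tell the policy nothing about where the packets are. We let the policy work for about a $1/g$ fraction of the optimal time. We then choose a $g$-cycle of $\Gamma$ that it has hardly served, and make this cycle so heavy that it alone needs the whole optimal time.

An informed scheduler loses nothing. Every node of an odd cycle is free for a $1/g$ fraction of the time, and the early work fits into those gaps. The policy, however, must almost start again. Each link of the cycle is a copy of $H_{j-1}$, so the argument repeats inside it. Each level *adds* about $1/g$ to the clearance ratio and *multiplies* the bound on the imperfection ratio by about $1+1/g$.

**Theorem 2.** *For every $\rho\ge1$ and $\epsilon>0$ there are a graph $G$ with $\mathrm{imp}(G)\le\rho$, a positive integer $W$, and a finite set $\mathcal F$ of $W$-balanced loadings with the following property. For every clique based policy and every integer $m\ge1$, if $q$ is uniform on $\mathcal F$, then with probability at least $1-\epsilon$ the policy needs at least*
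$$(1+\ln\rho-\epsilon)\,mW$$
*slots to clear $mq$. The minimum clearance time of $mq$ is $mW$.*

*Proof:* Put
$$\gamma=\frac{2g-3}{2g^2},\qquad J=\left\lfloor\frac{\ln\rho}{\ln(g/(g-1))}\right\rfloor .$$
Since $J\gamma\to\ln\rho$ as $g\to\infty$, we can fix $g$ with $J\gamma\ge\ln\rho-\epsilon$. By Lemma 3, $\mathrm{imp}(H_J)\le\rho$.

Let $C$ bound the number of maximal independent sets in each of $H_0,\dots,H_J$. Define the integers
$$W_j=(2b+1)(C+1)\,g^{j+2}k^{J-j},\qquad s_j=\frac{2kW_j}{g^2}\qquad(0\le j\le J).$$
For $j\geq 1$ they satisfy
$$W_{j-1}=\frac kgW_j,\qquad s_j+(2b+1)(C+1)\le\frac{W_j}{g}. \tag{2}$$

Fix $m$. Rather than multiply loadings by $m$, we let a slot last $1/m$ time units and remove $1/m$ from each queue it serves. The *busy time* of a set of queues is the total length of the slots in which at least one of them has been served.

An *adversary for $H_j$* is a deterministic procedure that stands in for the queues. At the start, and after each slot, it reports which queues are empty. The next schedule may be any independent set of queues reported non-empty. The adversary is *consistent* if, at every point of every such interaction, some $W_j$-balanced loading makes all its reports so far correct.

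We need the following lemma, whose proof is deferred to the end of this one.

**Lemma 4.** *For $0\le j\le J$ there is a consistent adversary for $H_j$ such that*

*(i) no queue is reported empty while the busy time of $H_j$ is at most $s_j$;*

*(ii) some queue is reported non-empty while the busy time of $H_j$ is less than $(1+j\gamma)W_j$.*

Let $W=W_J$, and let $\mathcal F_0$ be the finite set of $W$-balanced loadings of $H_J$. It does not depend on $m$. On all these loadings, the current weight of a maximal clique is $W$ minus the service it has received. So a policy can distinguish them only through the reports of empty queues. Lemma 4 thus gives, for every deterministic policy on $H_J$, a loading in $\mathcal F_0$ that takes it at least $(1+J\gamma)W$ time units.

To handle randomization, let $G$ consist of $N$ disjoint copies of $H_J$, where $(1-1/|\mathcal F_0|)^N\le\epsilon$. Let $\mathcal F=\mathcal F_0^N$. Taking disjoint copies does not change the imperfection ratio.

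Condition on the random bits of the policy, and run it on a uniform $q\in\mathcal F$ for $\lceil m(1+J\gamma)W\rceil-1$ slots. Beside each copy, run its own adversary on the schedules used in that copy, for as long as its reports agree with the true ones. At the end, each surviving adversary names a loading consistent with its reports. If any adversary survives, its copy is still non-empty by (ii). So it suffices to bound the probability that no adversary both survives and names the true loading of its copy.

Reveal the true reports in time order, one copy at a time. Then reveal the true loadings, one copy at a time. Let $\mathcal A_i\subseteq\mathcal F_0$ be the set of loadings of copy $i$ compatible with what has been revealed. Each schedule is determined by earlier revelations, so the conditional law of $q$ is always uniform on $\prod_i\mathcal A_i$.

Put $X_i=1/|\mathcal A_i|$ if everything revealed about copy $i$ agrees with its adversary, and $X_i=0$ otherwise. A revelation about copy $i$ changes only $X_i$. If $X_i>0$, the adversary's answer corresponds to a subset $\mathcal A'\subseteq\mathcal A_i$, which is non-empty by consistency. The expected new value of $X_i$ is
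$$\frac{|\mathcal A'|}{|\mathcal A_i|}\cdot\frac1{|\mathcal A'|}=X_i .$$
Thus $\prod_i(1-X_i)$ is a martingale. It starts at $(1-1/|\mathcal F_0|)^N\le\epsilon$, and it ends as the indicator of the event we had to bound. ∎

*Proof of Lemma 4:* For $j=0$, report truthfully for a single queue holding $W_0>s_0$. Now let $j\ge1$. The graph $H_j$ has one copy of $H_{j-1}$ for each link $e$ of $\Gamma$.

*First stage.* Report all queues non-empty up to and including the moment when the busy time of $H_j$ reaches $s_j$. This gives (i). Let $x_e$ be the busy time of copy $e$ at that moment. The copies served in any slot form a matching of $\Gamma$, so $\sum_{e\ni v}x_e\le s_j$ at each class node $v$.

*Choosing a cycle.* Choose a node $z_i$ from each class $V_i$, uniformly and independently. These nodes form a chordless $g$-cycle $Z$, which contains a given inner link with probability $1/b^2$. The $x_e$ on inner links sum to at most $gbs_j/2$. We can therefore fix $Z$ with
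$$\sum_{e\in Z}x_e\ \le\ \frac{gs_j}{2b}=\frac{s_j}4\ <\ \frac kg s_j=s_{j-1}. \tag{3}$$

*Assigning weights.* Give each link of $Z$ the weight $w_e=W_{j-1}$. Give every other inner link the weight $w_e=\lceil x_e\rceil+C$. Choose the pendant weights so that the total at each class node is $W_j$.

A class node $v$ has $2b+1$ links, so (2) gives
$$\sum_{e\ni v}\big(\lceil x_e\rceil+C\big)\ \le\ \frac{W_j}g=W_j-2W_{j-1}. \tag{4}$$
It follows that $w_e\ge x_e+C$ for every link $e\notin Z$, including the pendant links.

*The loading $w$ of $L$ is $W_j$-balanced.* The clique weights are correct by construction. To clear $w$, divide $W_j$ slots into $g$ equal groups and proceed as follows.

1. In group $i$, serve the perfect matching of the path $Z-z_i$. Each link of $Z$ lies in $k$ of these $g$ matchings, so it is served $kW_j/g=W_{j-1}$ times.
2. The links at $z_i$ outside $Z$ carry exactly $W_j/g$ packets. Serve one in each slot of group $i$. Their other endpoints are not on $Z$, so no conflict arises.
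3. Place the remaining inner packets greedily. Both endpoints of such a packet are off $Z$, and by (4) each carries at most $W_j/g$ inner packets. At most $2W_j/g<W_j$ slots are blocked.
4. Put the remaining pendant packets in the slots where their class nodes are free. Each class node has total weight $W_j$, so there is room.

*Second stage, off the cycle.* Consider a copy $e\notin Z$. Extend each non-empty set served in it during the first stage to a maximal independent set of $H_{j-1}$. Let $t_S$ be the total time thus assigned to the maximal independent set $S$. The loading
$$\sum_S(\lfloor t_S\rfloor+1)\,\mathbf 1_S,$$
summed over all maximal independent sets, strictly exceeds the service received at every queue. It is a sum of at most $x_e+C\le w_e$ such sets. Add further maximal independent sets until there are exactly $w_e$. By Lemma 3 the result is $w_e$-balanced. Report truthfully for this loading from now on.

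*Second stage, on the cycle.* For each $e\in Z$, start an adversary for $H_{j-1}$ and feed it the past schedules of copy $e$. By (3) and (i), it reports no empty queue during this history, in agreement with the first stage. Let it make all further reports for copy $e$.

*Consistency.* At any point from the end of the first stage onwards, each copy $e$ has a $w_e$-balanced loading that makes all its reports correct. By Lemma 1(b), together these form a $W_j$-balanced loading. Consistency during the first stage follows, since that stage can always be continued to its end.

*Time.* Suppose all queues have been reported empty. By induction, each copy $e\in Z$ has then had busy time at least $(1+(j-1)\gamma)W_{j-1}$, of which $x_e$ was in the first stage. At most $k$ of these $g$ copies are served in any slot. By (2) and (3), the busy time of $H_j$ is at least
$$s_j+\frac1k\Big(g\big(1+(j-1)\gamma\big)W_{j-1}-\frac{s_j}4\Big)=\big(1+(j-1)\gamma\big)W_j+\frac{4k-1}{4k}\,s_j .$$
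The last term equals $(4k-1)W_j/(2g^2)=\gamma W_j$. This proves (ii). ∎

### 4.1 Dependence on the Number of Queues

**Corollary 1.** *On every graph with $n$ queues, MCW has clearance ratio at most $1+\ln n$. For every $n$ there is a graph with $n$ queues on which every deterministic clique based policy has clearance ratio at least $(\ln n)/50$.*

*Proof:* The first claim follows from Theorem 1, since $\mathrm{imp}(G)\le n$.

For the second, note that the proof of Lemma 4 applies to any odd $g\geq5$ and any $J$. Take $g=5$, so that $L$ has $550$ queues and $\gamma=7/50$. Let $J=\lfloor\ln n/\ln550\rfloor$, and pad $H_J$ to $n$ queues with isolated empty ones. As shown above, every deterministic policy has clearance ratio at least
$$1+\frac{7J}{50}\ \ge\ \frac{7(J+1)}{50}\ \ge\ \frac{\ln n}{50},$$
where the last step uses $\ln550<7$. ∎

## 5. Throughput of the MCW Policy

In this section the system starts empty, and packets arrive at the end of each slot. The arrival vectors are bounded and i.i.d. across slots, with mean $\lambda$. Their coordinates may be correlated. The *load* is $\chi(\lambda)$, and the system is *stable* if the time average of its expected total backlog is bounded. Max-weight scheduling, which sees all queue lengths, is stable at every load below 1 [11].

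**Theorem 3.**

*(a) MCW is stable at every load below $1/\mathrm{imp}(G)$.*

*(b) For every $\rho>2$ and $\epsilon>0$ there are a graph with $\mathrm{imp}(G)\le\rho$ and arrivals of load at most $1/(\rho-1)+\epsilon$ under which MCW never serves certain queues with positive arrival rate.*

*Proof of (a):* Let $\rho=\mathrm{imp}(G)$, and consider states with $\omega=\omega(q)\to\infty$. By Lemma 2 and (1), service lowers $\Phi$ by at least $(1/\rho-o(1))\,\Phi/\sqrt\omega$.

For bounded $A$ we have $f(x+A)-f(x)=(1+o(1))Af(x)/\sqrt x$ as $x\to\infty$. Cliques of weight below $\omega-\omega^{3/4}$ contribute only $o(\Phi/\sqrt\omega)$ to the change in $\Phi$. Hence arrivals raise $\Phi$ by at most $(\omega(\lambda)+o(1))\,\Phi/\sqrt\omega$ in expectation.

Now $\omega(\lambda)\le\chi(\lambda)<1/\rho$, and $\Phi/\sqrt\omega\ge\omega$ for large $\omega$. So in every state the expected change in $\Phi$ is at most $c_1-c_2\,\omega$, for some constants $c_1,c_2>0$. Summing over slots bounds the time average of $\mathbb E\,\omega$. ∎

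*Proof of (b):* Choose an odd $g=2k+1\ge5$, an integer $J\ge1$ and a rational $p=P'/P<1$ such that
$$\rho_0=\Big(\frac g{g-1}\Big)^J\le\rho-1,\qquad \frac1{\rho_0}<p<\frac1{\rho-1}+\frac\epsilon2 .$$
Let $H$ be the $J$-fold lexicographic power of the $g$-cycle. It is vertex-transitive with $g^J$ vertices. Its maximal cliques all have $2^J$ vertices, and its independent sets have at most $k^J$. The argument of Lemma 3 gives $\mathrm{imp}(H)\le\rho_0$.

Take $N$ disjoint copies of $H$, and call their vertices *core queues*. A *type* consists of a maximal clique in one copy together with one core queue from each other copy. For each type add $P$ *side queues*, labeled $1,\dots,P$, adjacent to exactly the core queues of that type. The side queues form an independent set, so the resulting graph has imperfection ratio at most $\rho_0+1\le\rho$.

Every maximal clique contains exactly one side queue. It is either *large*, with $2^J$ core queues, or *small*, with one. Each side queue lies in exactly one large clique.

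In each slot, choose $P'$ of the labels uniformly and give one packet to every side queue with a chosen label. Independently, with probability $\eta>0$, give $B_0$ packets to every core queue. For any $B_0$, the load is at most $p+\epsilon/2$ if $\eta$ is small enough.

Consider a state in which all core queues hold the same number $B\ge B_0$ of packets, and the side queues hold only their latest arrivals. Let $S_0$ be the set of non-empty side queues. It meets a fraction $p$ of the large cliques. We show that, for suitable $N$ and $B_0$, it is the unique schedule of maximum score. Its proper subsets clearly score less.

Let a schedule $S$ contain a fraction $\sigma_i$ of the core queues of copy $i$, with $\sigma=\sum_i\sigma_i>0$. Then
$$\sigma\le\sigma^*=N(k/g)^J=\frac{N}{2^J\rho_0}.$$
The core queues in $S$ meet a fraction $2^J\sigma/N$ of the large cliques. The fraction of $S_0$ that they block is at least
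$$\frac1N\sum_i\Big(1-\prod_{j\ne i}(1-\sigma_j)\Big)\ \ge\ \Big(1-\frac1N\Big)\Big(1-\prod_j(1-\sigma_j)\Big)\ \ge\ \Big(1-\frac1N\Big)(1-e^{-\sigma}).$$
For the first inequality, view the $\sigma_j$ as probabilities of independent events. If one of them occurs, then for at least $N-1$ indices $i$ some event other than the $i$th occurs.

Choose $N$ so large that $p(1-1/N)(1-e^{-\sigma^*})>1/\rho_0$. The function
$$\sigma\ \mapsto\ p(1-1/N)(1-e^{-\sigma})-2^J\sigma/N$$
is concave, zero at $0$ and positive at $\sigma^*$. It is therefore positive on $(0,\sigma^*]$, and $S$ meets at most $|S_0|-1$ large cliques.

The score of $S_0$ is at least $|S_0|\,u(2^JB+1)$. The score of $S$ is at most
$$(|S_0|-1)\,u(2^JB+1)+M\,u(B+1).$$
Since $u(B+1)/u(2^JB+1)\to0$, we can choose $B_0$ so that $S_0$ scores strictly more for all $B\ge B_0$. It is also the unique best schedule when $B=0$. By induction over the slots, MCW always serves exactly the latest side arrivals, and never serves a core queue. ∎

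## 6. Discussion

The clearance-time optimality of port weighted scheduling in [4] is the case $\rho=1$ of a general law for large backlogs. With only clique weights and emptiness visible, the worst-case price of imperfection is exactly $1+\ln\rho$. The obstacle is the missing information, since memory, randomization and computing power do not lower it.

MCW needs no knowledge of $\rho$ or of the initial loading. It does solve a maximum weight independent set problem in each slot, and its weights involve all maximal cliques. We make no claim that it is efficient on general graphs.

The lower bound is a worst case over graphs. On a particular graph, the clique weights may determine all queue lengths, and then an optimal schedule can be computed. The exact ratios for restricted classes, such as unit disk graphs, remain open. Likewise, Theorem 3(b) concerns MCW alone, and does not limit the throughput of other clique based policies.
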